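# Collapse Without Memorization: An Information Threshold for Ideal Noise Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward Correction (FC) with the true noise transition matrix is statistically consistent, yet minimizing its empirical risk can produce one-hot, maximally overconfident predictors. The existing explanation assumes a model that can fit each training point separately. We prove that memorization is unnecessary, and we identify what governs the collapse under heavy noise.

Our main theorem is deterministic. It holds for arbitrary labels, any fixed number of classes, instance-dependent noise, and any architecture with a linear head on well-spread features of effective dimension $D$. If each label has log-likelihood ratios at most $\Gamma$, then FC collapses up to a sample size of order $D/\Gamma^2$, which can exceed the memorization capacity by an arbitrarily large factor.

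For binary linear probes on random features, we then derive the phase diagram of this nonconvex objective in the heavy-noise limit. Up to constant factors, collapse occurs exactly when the total label information $N\cdot I(Y;Y^n\mid X)$ falls below the dimension.

## 1. Introduction

Learning with noisy labels has a standard principled remedy: pass the predicted class probabilities through the noise transition matrix $T$ before applying the cross-entropy [1]. The population minimizer of this Forward Correction is the clean posterior.

Feng et al. [2] recently showed that FC fails even when $T$ is known. They contrast an *ideal* state, which is perfectly calibrated, with an *overfitted* state, in which every prediction is a vertex of the simplex and $\mathrm{ECE}=1-\mathrm{ACC}$. They derive the overfitted state by letting the objective decouple across samples, and they use linear probes to approximate the ideal state. They also argue that the information lost to noise accelerates the collapse. Their formal support for this is the data processing inequality, which says nothing about the minimizer.

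This leaves two questions open. Does the collapse require the capacity to memorize? How much information must the labels carry to prevent it? We answer both for heavy noise, in three steps.

1. A **worst-case analysis** shows that a soft predictor can minimize the FC risk only if, for some shift of its biases, it extracts $\Omega(D)$ nats from the labels. When the labels cannot supply this much, FC collapses.
2. A **macroscopic analysis** gives an exact variational criterion that separates the soft and collapsed states of a linear probe.
3. A **fundamental analysis** locates the boundary at $N\cdot I(Y;Y^n\mid X)\asymp d$, uniformly in the inherent uncertainty of the task.

Like the overfitted case of [2], these results concern global minimization of the unregularized empirical risk.

## 2. Related Work

**Failure of Loss Correction.** Overfitting of corrected losses is studied in [2, 3, 4], and modifications of FC are proposed in [4, 5]. Liu et al. [6] prove memorization by uncorrected training in a high-dimensional linear model. Our results cover models that fit the noisy labels barely better than chance.

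**Existence of Maximum Likelihood Estimates.** Ordinary logistic regression has no finite solution exactly when the data are separated [7]. Candès and Sur [8] found the phase transition for this event, and Koriyama and Bellec [9] extended it to other convex losses. Chardon, Lerasle and Mourtada [10] proved the finite-sample threshold $N\asymp(1+\beta)d$ for signal strength $\beta$.

FC is the likelihood of a misclassification model [11]. It is bounded and nonconvex, and separation no longer characterizes the existence of a minimizer. Landscape results for related nonconvex losses [12] restrict the parameter to a ball, which excludes collapse. We know of no earlier collapse threshold for FC.

**Rounding and Spin Glasses.** Our worst-case argument is in the spirit of results that beat randomized rounding [13, 14]. The closest technique is that of Bubeck et al. [15], who correlate one neuron with arbitrary labels through a perturbation built from high-degree Hermite polynomials. Their neuron has a free output sign, and their bound loses logarithms. We need a one-sided gain over an exact baseline, with arbitrary offsets and no logarithmic loss.

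Our asymptotic argument uses Gaussian interpolation [16] to reach a spin glass, as [17] does for cut problems. It then applies the ground-state formula of Chen and Sen [18]; see also [19].

## 3. Problem Setting and Preliminaries

### 3.1 Problem Formulation

There are $K\ge2$ classes and $N\ge2$ training pairs $(x_i,y_i^n)$. The learner knows $T_{kj}(x)=P(Y^n=j\mid Y=k,X=x)$, and all entries are positive. Define
$$t_{ik}=\log T_{k,y_i^n}(x_i),\qquad \Gamma=\max_{i,k,l}|t_{ik}-t_{il}|.$$
We assume $\Gamma>0$. Heavy noise means that the *contrast* $\Gamma$ is small.

### 3.2 Learning Objective

A model $f\in\mathcal F$ predicts $p_i=\mathrm{softmax}(f(x_i))$. Its total FC loss is
$$L(f)=-\sum_i\log\sum_k p_{ik}e^{t_{ik}}.$$
Let $q_{ik}\propto p_{ik}e^{t_{ik}}$ be the reverse posterior, which is the soft target in the FC gradient [2]. Direct substitution gives
$$L(f)=-\sum_i\langle p_i,t_i\rangle-J(f),\qquad J(f)=\sum_i\mathrm{KL}(p_i\,\|\,q_i).\tag{1}$$
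The first term is the expected loss after each prediction is rounded to a random vertex drawn from $p_i$. The second term measures how far the labels move the model's beliefs. It is the entire benefit of staying soft, and it is positive for all finite logits.

### 3.3 Evaluation Metrics

Let $Y^f$ be the predicted class and $C^f$ its predicted probability. As in [2],
$$\mathrm{ACC}=P(Y=Y^f),\qquad \mathrm{ECE}=\mathbb E\,|P(Y=Y^f\mid C^f)-C^f|.$$
The inherent uncertainty is $\delta(x)=1-\max_kP(Y=k\mid x)$. By the triangle inequality,
$$|\mathrm{ECE}-(1-\mathrm{ACC})|\le\mathbb E[1-C^f].\tag{2}$$
The letters $c,C$ denote positive constants that may change from line to line.

## 4. Theoretical Analysis of Collapse

### 4.1 Theoretical Framework

**Definition 4.1 (Spread Head).** Unit vectors $h_1,\dots,h_N\in\mathbb R^d$ are *$(D,\nu)$-spread* if $|\langle h_i,h_j\rangle|\le N^{-\nu}$ for $i\ne j$, and
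$$\sum_{i,j\in S}\langle h_i,h_j\rangle^2\le2|S|+|S|^2/D\qquad\text{for every }S\subseteq[N].$$
A model $f\in\mathcal F$ has a *$(D,\nu)$-spread head* if, for some such vectors, $\mathcal F$ realizes the training logits $s(f(x_i)+Wh_i+b)$ for all $s>0$, $W\in\mathbb R^{K\times d}$ and $b\in\mathbb R^K$.

**Interpretation.** Pairwise correlations of size at most $\mu$ give $D=\mu^{-2}$. Uniform random unit vectors with $d\le N\le d^A$ are $(d/3,\,1/(3A))$-spread with probability tending to one (Appendix C).

The definition covers linear probes on spread features. It also covers any network with a linear output layer and a linear skip connection from such features. The vectors $h_i$ may depend on $f$, so they can be the network's own normalized penultimate features.

### 4.2 Worst-Case Analysis: An Information Gap

**Theorem 4.2 (Information Gap).** *For every $K$ and $\nu>0$ there is $c>0$ such that the following holds for all labels and all $T(x)$ with $\Gamma\le c$. If $f$ has a $(D,\nu)$-spread head and*
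$$\sup_{b\in\mathbb R^K}J(f+b)\le cD,$$
*then*
$$L(f)-\inf_{\mathcal F}L\ \ge\ J(f)\ >0.\tag{3}$$

**Corollary 4.3 (Collapse Without Memorization).** *Suppose every $f\in\mathcal F$ has a $(D,\nu)$-spread head and*
$$D\le N\le c\,D/\Gamma^2,\qquad c=c(K,\nu).$$

*(a) **Training predictions.** For every labeling, $L$ has no minimizer. Along every minimizing sequence, $p_{ik}p_{il}\to0$ whenever $t_{ik}\ne t_{il}$.*

*(b) **Test calibration.** Let $\mathcal F$ be the affine maps on $\mathbb R^d$, with $N\ge d$ and i.i.d. data. Let $T$ be constant, with distinct rows and smallest entry $T_{\min}$. Outside an event of probability $e^{-d}$, whenever the hypotheses above hold, every minimizing sequence satisfies*
$$\limsup|\mathrm{ECE}-(1-\mathrm{ACC})|\le\limsup\mathbb E[1-C^f]\le\frac{C_K\,d\log(eN/d)}{N\,T_{\min}}.$$

The proofs are in Appendices A and B.

**Why Capacity Is Not the Cause.** A linear head can memorize only $O_K(d)$ random labels. The corollary forces collapse up to $N\asymp d/\Gamma^2$. Rounding a soft predictor costs at most order $N\Gamma^2$, whereas choosing the rounding well gains order $\Gamma\sqrt{Nd}$. The main work is to obtain a sufficient gain for every labeling and every starting predictor.

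**Other Base Losses.** If the entries of $T$ are bounded below, part (a) persists when $-\log$ is replaced by any $C^2$ function with negative derivative. The constant then also depends on the function and on the lower bound. In particular, forward-corrected generalized cross-entropy collapses too.

### 4.3 Macroscopic Analysis: The Phase Diagram

To see where the collapse ends, we consider a well-specified binary model. Let $X$ be uniform on the unit sphere of $\mathbb R^d$, let $\theta$ be a unit vector, and let $Y\in\{\pm1\}$ satisfy
$$\mathbb E[Y\mid X=x]=u^*(x)=\tanh(\beta\sqrt d\langle\theta,x\rangle),\qquad\beta\ge0.$$
Labels are flipped with probability $(1-\gamma)/2$. A linear probe predicts the mean $u(x)=\tanh(\sqrt d\langle w,x\rangle+b)$, so
$$L(u)=N\log2-\sum_i\log\big(1+\gamma y_i^nu(x_i)\big).$$
The *heavy-noise limit* is
$$d\to\infty,\qquad\gamma\to0,\qquad N\gamma^2/d\to\lambda\in(0,\infty),\qquad N\le d^A,$$
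with $\beta$ and $A$ fixed. "With high probability" refers to this limit.

Here $N/d\to\infty$. By uniform convergence, every halfspace fits a fraction $1/2+o(1)$ of the noisy labels, so uncorrected logistic regression has a finite solution.

We say that FC *collapses* if $L$ has no minimizer. Every minimizing sequence then has $\|(w,b)\|\to\infty$. Hence $C^f(X)\to1$ in probability, and $\mathrm{ECE}+\mathrm{ACC}\to1$ by (2).

**Profiles.** Let $g_1,g_2$ be independent standard Gaussians. A *profile* is a function
$$U(g_1,g_2)=h(g_1\cos\psi+g_2\sin\psi),\qquad\psi\in[0,\pi].$$
It is *soft with slope $r\ge0$* if $h(z)=\tanh(rz+b)$. It is *hard* if $h(z)=\mathrm{sgn}(z+b)$ with $b\in[-\infty,\infty]$. The profiles form a compact set $\mathcal P$ in $L^2$. A probe has the soft profile with $r=\|w\|$ and $\psi=\angle(w,\theta)$. The true profile is $U^*=\tanh(\beta g_1)$.

Put $\xi_U(q)=\mathbb E[U(g_1,g_2)U(g_1,g_2')]$, where $g_2'$ is a standard Gaussian independent of $g_1$ with correlation $q$ to $g_2$. This is a power series with nonnegative coefficients. For a polynomial of this kind, define
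$$\mathcal E(\xi)=\frac12\inf_\chi\Big\{\xi'(0)\chi(0)+\int_0^1\Big(\xi''\chi+\frac1\chi\Big)\Big\},\tag{4}$$
where $\chi$ ranges over positive, concave, nonincreasing functions on $[0,1]$. For a series, take the increasing limit over truncations. Write $\mathcal E(U)=\mathcal E(\xi_U)$ and
$$\Psi(U)=\sqrt\lambda\,\mathcal E(U)-\frac\lambda2\|U-U^*\|^2.$$

**Theorem 4.4 (Phase Diagram).** *The function $\Psi$ is continuous on $\mathcal P$. In the heavy-noise limit:*

*(a) If every maximizer of $\Psi$ is hard, then FC collapses with high probability.*

*(b) If no maximizer is hard, then with high probability $L$ has a minimizer, and all minimizers have norm $O(1)$.*

The proof is in Appendix D. The criterion leaves out only ties between hard and soft maximizers. The asymptotic calculation alone cannot distinguish a very large minimizer from an infinite one, and Theorem 4.2 supplies that step.

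### 4.4 Fundamental Analysis: The Information Threshold

Let $\bar\delta=\lim\mathbb E\,\delta(X)\asymp1/(1+\beta)$. Expanding the binary entropy at $1/2$ gives the label information per parameter:
$$\mathcal I=\lim\frac{N\,I(Y;Y^n\mid X)}d=\frac\lambda2\,\mathbb E\,\mathrm{sech}^2(\beta g_1)\asymp\lambda\bar\delta.$$

**Theorem 4.5 (Information Threshold).** *There are $c,C>0$, depending only on $A$, such that for all $\beta\ge0$ and $\lambda>0$ the following hold with high probability.*

*(a) **Collapse.** If $\mathcal I\le c$, then FC collapses. Along every minimizing sequence, all limit points of $\mathrm{ECE}$ and of $1-\mathrm{ACC}$ lie in $[\,c/(1+\lambda),\ C/(1+\lambda)\,]$.*

*(b) **Recovery.** If $\mathcal I\ge C$, then $L$ has a minimizer, and every minimizer $\hat u$ satisfies*
$$\mathbb E_X\big(\hat u(X)-u^*(X)\big)^2\le C\,\bar\delta/\sqrt{\mathcal I}.$$

The proof is in Appendix E.

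**The Role of Inherent Uncertainty.** The threshold is $N\asymp d/(\gamma^2\bar\delta)$. On nearly deterministic tasks, collapse therefore persists long after the classifier has become accurate. For noiseless labels, $I(Y;Y^n\mid X)=H(Y\mid X)\asymp1/(1+\beta)$. The same formula thus agrees with the separation threshold of [10], although our data are far from separable.

**Information Loss Does Not Force Miscalibration.** For any classifier $g$, we have $\mathrm{ACC}=\frac12(1+\mathbb E[Y^ng(X)]/\gamma)$. A held-out sample of size $n$ with $\gamma^{-2}\ll n\ll N$ estimates this consistently. Reporting the estimate as a constant confidence, after flipping $g$ if necessary, gives $\mathrm{ECE}\to0$. Scarce information triggers the collapse, but the overconfidence comes from the FC objective.

## 5. Conclusion

Oracle Forward Correction collapses in models that cannot memorize. Under heavy noise it does so for all labels whenever $D\le N\le cD/\Gamma^2$. For random binary linear probes, the boundary lies at a constant amount of label information per parameter.

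We have not optimized the constants or analyzed which local minima gradient methods reach. We also have not proved the law $N\cdot I(Y;Y^n\mid X)\asymp d$ at intermediate noise levels.

## Appendix A. Halfspaces Beat Gaussian Rounding

Throughout, $g$ is a standard Gaussian and $\Phi$ is its distribution function. The first lemma is a variant of a bound of Taqqu [20].

**Lemma A.1.** *Let $z_0,\dots,z_r$, with $r\ge1$, be jointly Gaussian standard variables whose correlations have size at most $\mu\le1/(2r)$. Let $F,\psi_1,\dots,\psi_r$ be bounded by one. Suppose each $\psi_j$ is orthogonal, under the Gaussian measure, to all polynomials of degree below $k$. Then*
$$\Big|\mathbb E\,F(z_0)\prod_{j=1}^r\psi_j(z_j)\Big|\le2^r(2r\mu)^{kr/2}.$$

*Proof.* Write the covariance as $I+E$, so $\|E\|\le r\mu$. For complex $|u|\le1/(2r\mu)$, let $\rho_u$ be the analytic continuation of the Gaussian density with covariance $I+uE$. Put $G(u)=\int F\prod_j\psi_j\,\rho_u$.

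If $e_j$ are the eigenvalues of $E$, diagonalization gives
$$|G(u)|\le\|\rho_u\|_1=\prod_j\big(\cos\arg(1+ue_j)\big)^{-1/2}\le2^r.$$
Since $\partial_u\rho_u=\sum_{a<b}E_{ab}\partial_a\partial_b\rho_u$, the $n$-th derivative at zero is $\rho_0$ times a polynomial of degree at most $2n$. If $2n<kr$, each of its monomials has degree below $k$ in some $z_j$ with $j\ge1$. Hence $G^{(n)}(0)=0$. The Schwarz lemma now bounds $G(1)$. ∎

**Lemma A.2.** *For all $\nu,\Lambda>0$ there is $c_1>0$ with the following property. Let $h_i$ be $(D,\nu)$-spread, let $\theta_i\in\mathbb R$, and let $|a_i|\le c_1$. Put $\mathcal B=\{i:|\theta_i|\le1\}$, and suppose $V=\sum_{i\in\mathcal B}a_i^2\le c_1D$. Then*
$$S(w,b)=\sum_ia_i\mathbf 1\{\langle w,h_i\rangle+b>\theta_i\}$$
*satisfies*
$$\operatorname*{ess\,sup}_{w,b}S\ \ge\ \sum_ia_iP(\sqrt3g>\theta_i)+\Lambda V.$$

*Proof.* Let $M$ be the essential supremum and $S_0$ the sum on the right. Constants may depend on $\nu$, and $c_1\le1$ is chosen last. Let $a_*=\max_{\mathcal B}|a_i|$, with $a_*=0$ if $\mathcal B$ is empty.

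**Step 1: A crude bound.** Take $w\sim N(0,2I)$. Independently, take jointly Gaussian standard variables $b,b'$ with $\mathrm{Var}(b-b')=\varepsilon^2\le1$. Both $S(w,b)$ and $S(w,b')$ have mean $S_0$, so
$$2(M-S_0)\ge\mathbb E|S(w,b)-S(w,b')|.$$
For $i\in\mathcal B$, the $i$-th indicator changes with probability at least $c\varepsilon$. Two given indicators both change with probability at most $C\varepsilon^2$, because $(\langle w,h_i\rangle,\langle w,h_j\rangle)$ has a bounded density. Taking $\varepsilon$ to be a small multiple of $1/N$ gives $M-S_0\ge\kappa_0a_*/N$ for some $\kappa_0>0$.

Since $V\le Na_*^2$, this proves the lemma when $a_*\le\kappa_0/(\Lambda N^2)$. Otherwise $N^2>\kappa_0/(\Lambda c_1)$. By decreasing $c_1$, we may therefore assume that $N$ exceeds any prescribed constant and that $\sqrt V\ge N^{-3}$.

**Step 2: A tilted halfspace.** Set $k=\lceil28/\nu\rceil$. For $|\theta|\le1$, the function $z\mapsto\Phi'((z-\theta)/\sqrt2)$ has positive Gaussian $L^1$ distance from the polynomials of degree below $k$. This distance is continuous in $\theta$. By duality, there is $\kappa>0$ such that each $j\in\mathcal B$ has a function $|\psi_j|\le1$, orthogonal to those polynomials, with
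$$\pi^{-1/2}\,\mathbb E\big[\psi_j(g)\,\Phi'((g-\theta_j)/\sqrt2)\big]\ge\kappa.$$
Set $\psi_j=0$ outside $\mathcal B$.

Let $\Lambda'=8\Lambda/\kappa$, $\alpha_j=\Lambda'a_j\mathbf 1_{\mathcal B}(j)$ and $\Sigma=\sum_j\alpha_j^2h_jh_j^\top$. Integrating Definition 4.1 over the level sets of $\alpha_j^2$ gives
$$\|\Sigma\|_F\le\|\alpha\|_\infty\sqrt{2\operatorname{tr}\Sigma}+\operatorname{tr}\Sigma/\sqrt D.$$
For small $c_1$, it follows that $\|\Sigma\|_F^2\le\operatorname{tr}\Sigma/8$. Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $1/4$. The other eigenvalues sum to at most $4\|\Sigma\|_F^2$, so
$$\sum_{j\in\mathcal B}a_j^2\langle h_j,\Pi h_j\rangle\ge V/2.\tag{5}$$

Draw $B\sim N(0,I)$ and put $z_j=\langle B,h_j\rangle$. Given $B$, draw independent variables $\zeta_j$ with densities $1+\psi_j(z_j)\,\mathrm{sgn}\,\zeta_j$ relative to the standard Gaussian. Independently draw $B'\sim N(0,I-\Pi\Sigma\Pi)$ and $b\sim N(0,1)$. Set
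$$w=B+\sum_j\alpha_j\zeta_j\Pi h_j+B'.$$
The law of $(w,b)$ is absolutely continuous, so $M\ge\mathbb ES(w,b)$.

**Step 3: The other samples act as Gaussian noise.** Fix $i$. Put
$$\omega_j=\alpha_j\langle h_i,\Pi h_j\rangle,\qquad X=\sum_{j\ne i}\omega_j\zeta_j,\qquad s^2=\sum_{j\ne i}\omega_j^2.$$
Then $\sum_j\omega_j^2\le\min(1/4,\Lambda'^2V)$. The $i$-th indicator has mean
$$\mathbb E\,\Phi\Big(\frac{z_i+\omega_i\zeta_i+X-\theta_i}{\sigma}\Big),\qquad\sigma^2=2-\sum_j\omega_j^2\ge1.\tag{6}$$
We claim that replacing $X$ by an independent $\tilde X\sim N(0,s^2)$ changes (6) by at most $CsN^{-5}$.

Let $m=2\lceil3\log_2N\rceil$, let $1\le r\le m$, and let $F=F(z_i,\zeta_i)$ be bounded by one. Write $\bar F(z_i)=\mathbb E[F\mid B]$, and let $\tilde{\mathbb E}$ treat the $\zeta_j$ as independent standard Gaussians. Expanding the product density gives
$$\mathbb E[FX^r]=\sum_{\mathcal S\not\ni i}\mathbb E\Big[\bar F\prod_{j\in\mathcal S}\psi_j(z_j)\Big]\ \tilde{\mathbb E}\Big[X^r\prod_{j\in\mathcal S}\mathrm{sgn}\,\zeta_j\Big].$$
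Terms with $|\mathcal S|>r$ vanish, because each monomial of $X^r$ involves at most $r$ variables.

For large $N$ we have $2mN^{-\nu}\le N^{-\nu/2}$. Lemma A.1 then bounds the first factor by $N^{-6|\mathcal S|}$. Over nonempty $\mathcal S$, the squares of these bounds sum to at most $N^{-10}$. The sign products are orthonormal under $\tilde{\mathbb E}$, so Cauchy–Schwarz and Bessel's inequality give
$$\big|\mathbb E[FX^r]-\mathbb EF\,\mathbb E\tilde X^r\big|\le N^{-5}(\mathbb E\tilde X^{2r})^{1/2}\le N^{-5}(\sqrt2s)^r\sqrt{r!}.\tag{7}$$

Fourier inversion gives $\|\Phi^{(r)}\|_\infty\le\sqrt{r!}$. Also $\mathbb E\tilde X^m\le s^m\sqrt{m!}$. Expand (6) in $X$ through degree $m-1$, with remainder at most $X^m/\sqrt{m!}$. Apply (7) to each term and to the remainder. The replacement error is at most
$$N^{-5}\sum_{r=1}^m(\sqrt2s)^r+2s^m\le CsN^{-5}.$$
This proves the claim. Since $s\le\Lambda'\sqrt V\le\Lambda'VN^3$, the total error in $\mathbb ES$ is at most $C\Lambda'V/N$.

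**Step 4: The gain.** After the replacement, (6) equals $P(\sqrt3g>\theta_i)+R_i(\omega_i)$, where
$$R_i(\omega)=\mathbb E\Big[\psi_i(g)\,\mathrm{sgn}(g')\,\Phi\Big(\frac{g+\omega g'-\theta_i}{\sqrt{2-\omega^2}}\Big)\Big]$$
and $g'$ is an independent standard Gaussian.

Outside $\mathcal B$ we have $R_i=0$. On $\mathcal B$ we have $R_i(0)=0$, $R_i'(0)\ge\kappa$, and $|R_i''|\le C$ on $[-1/2,1/2]$. Moreover, $\omega_i$ has the sign of $a_i$ and $|\omega_i|\le\Lambda'c_1$. For small $c_1$, this gives $a_iR_i(\omega_i)\ge\kappa a_i\omega_i/2$. By (5),
$$M-S_0\ge\frac{\kappa\Lambda'V}4-\frac{C\Lambda'V}N\ge\Lambda V.\qquad∎$$

## Appendix B. Proofs of Theorem 4.2 and Corollary 4.3

Write $f_i=f(x_i)$, and define
$$V(f)=\sum_i\mathrm{Var}_{k\sim p_i}(t_{ik})=\sum_i\sum_{k<l}p_{ik}p_{il}(t_{ik}-t_{il})^2.$$
We have $\mathrm{KL}(p_i\|q_i)=\int_0^1(1-s)\mathrm{Var}_{p_i^{(s)}}(t_i)\,ds$, where $p_i^{(s)}\propto p_ie^{st_i}$. For $\Gamma\le1$, it follows that
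$$V(f)/(2e)\le J(f)\le eV(f)/2.\tag{8}$$

Let $H(W,b)=\sum_it_{i,k_i}$, where $k_i=\arg\max_k(f_i+Wh_i+b)_k$. Let $M$ be the maximum of $H$ over pairs $(W,b)$ that produce no ties.

**Lemma B.1.** *For every $\Lambda>0$ there is $c=c(K,\nu,\Lambda)>0$ such that, if $\Gamma\le c$ and $\sup_bV(f+b)\le cD$, then*
$$M\ge\sum_i\langle p_i,t_i\rangle+\Lambda V(f).$$

*Proof.* **Step 1: Perturbing one class.** Fix a class $k$ and a bias $b$ that produces no ties. Let $l_i$ be the best class other than $k$ under $f_i+b$. Put
$$\theta_i=(f_i+b)_{l_i}-(f_i+b)_k,\qquad a_i=t_{ik}-t_{il_i},\qquad V_k(b)=\sum_{|\theta_i|\le1}a_i^2.$$
If $|\theta_i|\le1$, both $k$ and $l_i$ have probability at least $1/(eK)$ under $\mathrm{softmax}(f_i+b)$. Hence $V_k(b)\le(eK)^2V(f+b)$.

Let $e_k$ be the $k$-th basis vector. For any $\Lambda_1$ and small enough $c$, Lemma A.2 gives
$$M-\mathbb E_gH(0,b+\sqrt3g\,e_k)\ge\Lambda_1V_k(b).\tag{9}$$

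**Step 2: Gumbel rounding.** Let $G$ have independent standard Gumbel coordinates. The Gumbel-max identity gives $\mathbb EH(0,G)=\sum_i\langle p_i,t_i\rangle$.

The function $H(0,b)$ depends only on $b$ modulo constant vectors. On this quotient, $G$ has density proportional to $\prod_k\mathrm{softmax}(-b)_k$, whose logarithm is $K$-Lipschitz in each coordinate. The density of $G+\sqrt3g\,e_k$ is therefore at most $C_K=\mathbb Ee^{\sqrt3K|g|}$ times that of $G$. Since $M-H\ge0$ almost everywhere, (9) yields
$$M-\sum_i\langle p_i,t_i\rangle\ge C_K^{-1}\Lambda_1\,\mathbb EV_k(G).\tag{10}$$

**Step 3: Recovering the variance.** Take $b=G$. For $l\ne k$, the Gumbel-max identity also gives
$$P(l_i=l,\ |\theta_i|\le1)=\mathrm{softmax}(f_i-e_k)_l-\mathrm{softmax}(f_i+e_k)_l\ge(1-e^{-2})\,p_{ik}p_{il}.$$
Thus $\sum_k\mathbb EV_k(G)\ge V(f)$. Average (10) over $k$ and take $\Lambda_1=KC_K\Lambda$. ∎

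**Proof of Theorem 4.2.** Letting $s\to\infty$ in Definition 4.1 shows that $\inf L\le-M$. By (8), Lemma B.1 applies with $\Lambda=e$, and gives $M\ge\sum_i\langle p_i,t_i\rangle+2J(f)$. Together with (1), this is (3). ∎

**Proof of Corollary 4.3.** The hypothesis gives $\Gamma^2\le c$ and $V(f+b)\le N\Gamma^2\le cD$ for every $f$ and $b$. For small $c$, (3) therefore holds throughout $\mathcal F$. So no minimizer exists, and $V\to0$ along every minimizing sequence. This proves (a).

For (b), fix $a>0$ and $k\ne l$. Choose $j$ with $T_{kj}\ne T_{lj}$. Let $Z_{kl}$ be the set of inputs at which logits $k$ and $l$ are both within $a$ of the maximum. A training point in $Z_{kl}$ with label $j$ contributes at least a fixed positive amount to $V$. Hence, far enough along the sequence, there is no such point.

Each $Z_{kl}$ is an intersection of at most $2K$ halfspaces, so the sets $Z_{kl}\times\{j\}$ form a class of VC dimension $O_K(d)$. By the $\varepsilon$-net theorem [21], with probability $1-e^{-d}$, every member that misses the sample has probability at most $C_Kd\log(eN/d)/N$. That probability is at least $T_{\min}P(Z_{kl})$.

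Outside all the $Z_{kl}$, the confidence is at least $1-Ke^{-a}$. Let $a\to\infty$ and apply (2). ∎

**Other base losses.** For a loss $F(\sum_kp_{ik}T_{k,y_i^n})$, apply Lemma B.1 to the scores $t_{ik}=-F(T_{k,y_i^n})$, whose contrast is $O(\Gamma)$. On the relevant compact interval, $|F''|$ is bounded and $|F'|$ is bounded below. The total cost of rounding is therefore at most $CV(f)$. Taking $\Lambda=C+1$ gives $L(f)-\inf L\ge V(f)$.

## Appendix C. Random Features Are Spread

Let $h_i$ be independent uniform unit vectors, with $d\le N\le d^A$. By spherical concentration, with probability tending to one all correlations have size at most $\mu=d^{-1/3}\le N^{-1/(3A)}$.

For uniform $h$ and $Q\succeq0$ with $t\|Q\|\le1/4$, Jensen's inequality against a standard Gaussian vector gives
$$\mathbb Ee^{td\,h^\top Qh}\le\det(I-2tQ)^{-1/2}\le e^{2t\operatorname{tr}Q}.$$

Fix a set $S$ of size $m$ and reveal its vectors in order. Apply this bound with $Q=\sum_{j\in S,\,j<i}h_jh_j^\top$ and $t=1/(4(1+m\mu))$. Stop if $\|Q\|>1+m\mu$, which cannot happen on the correlation event. By Markov's inequality, the probability that the correlation event holds and
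$$d\sum_{i,j\in S,\ j<i}\langle h_i,h_j\rangle^2>m^2+12m(1+m\mu)\log N$$
is at most $N^{-3m}$.

Take a union bound over $S$. Since $\mu\log N\to0$, we obtain $\sum_{i,j\in S}\langle h_i,h_j\rangle^2\le2m+3m^2/d$ for all $S$, with probability tending to one. ∎

## Appendix D. Proof of Theorem 4.4

### D.1 Ground-State Energies

Let $X^\xi$ be the centered Gaussian process on the unit sphere of $\theta^\perp$ with covariance $\xi(\langle v,v'\rangle)$. For a polynomial $\xi$ with nonnegative coefficients, Theorem 1 of [18] states that
$$d^{-1/2}\,\mathbb E\sup_vX^\xi(v)\to\mathcal E(\xi).\tag{11}$$
In the notation of [18], $\chi(q)=L-\int_0^q\alpha$. By rotation invariance, the linear term of $\xi$ acts as an external field of strength $\sqrt{\xi'(0)}$. The constant term does not affect the expectation.

For $\xi=\xi_U$, the squared increments are at most $2\|v-v'\|$, by the elementary bound (15) below. Dudley's inequality then shows that the terms of degree above $k$ contribute $o_k(1)\sqrt d$. Thus (11) extends to $\xi_U$, and to $\xi_U+\eta q^2$ for $\eta\ge0$.

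We will also use
$$\mathcal E(\xi+\eta q^2)^2\ge\mathcal E(\xi)^2+\eta/2.\tag{12}$$
To see this for polynomial $\xi$ and $\eta>0$, note that adding $\eta q^2$ increases the functional in (4) by $\eta\int\chi\ge\eta/\int\chi^{-1}$. Evaluating along a minimizing sequence for $E'=\mathcal E(\xi+\eta q^2)$ gives $E'\ge\mathcal E(\xi)+\eta/(2E')$. This implies (12), which then passes to series.

### D.2 The Limiting Likelihood

For a unit vector $v\perp\theta$, put $u_{U,v}(x)=U(\sqrt d\langle\theta,x\rangle,\sqrt d\langle v,x\rangle)$.

**Lemma D.1.** *The function $\Psi$ is continuous, and in probability,*
$$\sup_{U\in\mathcal P}\Big|\frac1d\sup_v\big(L(u^*)-L(u_{U,v})\big)-\Psi(U)\Big|\to0.$$

*Proof.* **Step 1: Expansion.** Each $u_{U,v}$ is $\tanh$ or $\mathrm{sgn}$ of an affine function. The class has VC-subgraph dimension $O(d)$, and hence uniform covering numbers $(C/\varepsilon)^{Cd}$. In particular,
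$$\sup_u\Big|\frac1N\sum_iu(x_i)^2-\mathbb Eu^2\Big|\to0\tag{13}$$
in probability.

Three-dimensional projections of $\sqrt dX$ converge in total variation to Gaussians. Inner products within the class therefore converge uniformly to their Gaussian values.

Set $Z(u)=N^{-1/2}\sum_i(y_i^nu(x_i)-\gamma\mathbb E[uu^*])$. Expand the logarithm, and use $N\gamma^3=o(d)$ and $Z(u^*)=O_P(1)$. Uniformly in $U$ and $v$,
$$\frac{L(u^*)-L(u_{U,v})}d=\sqrt{\frac{N\gamma^2}d}\,\frac{Z(u_{U,v})}{\sqrt d}-\frac\lambda2\|U-U^*\|^2+o_P(1).$$

**Step 2: Discretization.** The maximal inequality for VC-type classes [16, Corollary 5.1] gives
$$\mathbb E\sup_{\|u-u'\|\le\varepsilon}|Z(u)-Z(u')|\le C\varepsilon\sqrt{d\log(C/\varepsilon)}+\frac{Cd\log(C/\varepsilon)}{\sqrt N}.\tag{14}$$
The last term is $o(\sqrt d)$.

Fix $U$. Restrict $v$ to an $\varepsilon^2$-net $\mathcal N$, which has $\log|\mathcal N|\le C_\varepsilon d$. By (14), this changes $\mathbb E\sup_vZ(u_{U,v})$ by $(o_\varepsilon(1)+o(1))\sqrt d$. Dudley's inequality gives the same conclusion for $X^{\xi_U}$.

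**Step 3: Gaussian comparison.** Let $F(z)=t^{-1}\log\sum_{v\in\mathcal N}e^{tz_v}$. It differs from the maximum by at most $\log|\mathcal N|/t$. The absolute values of its second and third partial derivatives sum to at most $2t$ and $6t^2$.

Differentiate $\mathbb EF(\sqrt\tau Z+\sqrt{1-\tau}X^{\xi_U})$ in $\tau$. Integrate by parts in the Gaussian process. Taylor-expand in each independent summand of $Z$, whose sup norm is at most $2/\sqrt N$. This gives
$$|\mathbb EF(Z)-\mathbb EF(X^{\xi_U})|\le C\big(t^2/\sqrt N+t\,e_d\big),$$
where $e_d=o(1)$ is the largest difference between entries of the two covariance matrices.

Take $t=t_0\sqrt d$. Let $d\to\infty$, then $t_0\to\infty$, then $\varepsilon\to0$. By (11), $d^{-1/2}\mathbb E\sup_vZ(u_{U,v})\to\mathcal E(U)$. The supremum has variance $O(1)$ by bounded differences, so the convergence also holds in probability.

Finally, (14) shows that $\mathcal E$ is continuous on $\mathcal P$. A finite net of $\mathcal P$ then makes the convergence uniform. ∎

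### D.3 From Large Slope to Collapse

**Lemma D.2.** *There is $R_0=R_0(A)\ge1$ such that FC collapses with high probability whenever*
$$\sup\{\Psi(U):U\text{ soft with slope }r\le R_0\lambda\}<\max\Psi.$$

*Proof.* Soft profiles are dense in $\mathcal P$. By Lemma D.1, with high probability any minimizer $f$ must have slope $r>R_0\lambda$.

For small $\gamma$ we have $\Gamma\le3\gamma$. Then (8) and (13) give
$$\sup_bJ(f+b)\le CN\gamma^2\Big(\sup_b\mathbb E\,\mathrm{sech}^2(rg+b)+o_P(1)\Big)\le\big(C/R_0+o_P(1)\big)d.$$
By Appendix C, the features are spread with $D=d/3$. For large $R_0$, Theorem 4.2 shows that $f$ is not a minimizer. ∎

**Proof of Theorem 4.4.** (a) Closing the set in Lemma D.2 adds only the constants $\pm1$. These are not maximizers, since $\Psi(\pm1)<0=\Psi(U^*)$. The closure is compact and contains no maximizer, so the lemma applies.

(b) Every limit of soft profiles with $r+|b|\to\infty$ is hard. For large $R$, the supremum of $\Psi$ over $r+|b|>R$ is therefore below $\max\Psi$. By Lemma D.1, all near-minimizers lie in the compact set $\|w\|+|b|\le R$, on which $L$ attains its infimum. ∎

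## Appendix E. Proof of Theorem 4.5

We compare with deterministic clean labels. Define
$$U_\infty=\mathrm{sgn}\,g_1,\qquad Q(U)=\|U-U_\infty\|^2,\qquad\Psi_\infty=\sqrt\lambda\,\mathcal E-\tfrac\lambda2Q.$$
Let $H_\phi=\mathrm{sgn}(g_1\cos\phi+g_2\sin\phi)$, so that $Q(H_\phi)=4\phi/\pi$.

If $\psi>\pi/2$, replacing $\psi$ by $\pi-\psi$ preserves $\mathcal E$ and does not increase $Q$. If $\psi=0$, then $\mathcal E=0$. So we consider $0<\psi\le\pi/2$.

### E.1 Hard Profiles Dominate

Write $h(z)=\mathbb E\,\mathrm{sgn}(z-t)$ for a random threshold $t\in[-\infty,\infty]$. For slope $r>0$, this threshold has a density bounded by $r/2$.

Let $t'$ be an independent copy of $t$. Let $R$ be the norm of an independent planar standard Gaussian. Define
$$\Delta=|\arccos(t/R)-\arccos(t'/R)|\quad\text{if }|t|,|t'|<R,$$
and $\Delta=\infty$ otherwise. With the convention $\infty\cdot0=0$, put
$$\tau=\frac\Delta{2\psi},\qquad\phi=\psi\,\mathbb E(1-\tau)_+,\qquad\eta=\frac\psi{\pi^2}\,\mathbb E[\tau(1-\tau)_+].$$

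**Lemma E.1.** *We have*
$$Q(H_\phi)\le Q(U),\qquad\psi\le\tfrac\pi2Q(U),\qquad\mathcal E(H_\phi)^2\ge\mathcal E(U)^2+\eta/2.$$

*Proof.* Let $t_+\ge t_-$ be the ordered thresholds. When $\Delta<\infty$, put $A_\pm=\arccos(t_\pm/R)$, so $A_--A_+=\Delta$. Write $z=g_1\cos\psi+g_2\sin\psi$.

**Step 1: Distance to $U_\infty$.** Expanding the square gives
$$Q(U)=4P(z>t_+,\ g_1\le0)+4P(z\le t_-,\ g_1>0).$$
Condition on the thresholds and on the radius. When $\Delta<\infty$, the two events contain arcs of angular lengths $(\psi+A_+-\pi/2)_+$ and $(\psi-A_-+\pi/2)_+$. Hence
$$Q(U)\ge\tfrac2\pi\,\mathbb E(2\psi-\Delta)_+=4\phi/\pi.$$
Since $U$ is a function of $z$, we also have
$$Q(U)\ge\mathbb E\,\mathrm{Var}(\mathrm{sgn}\,g_1\mid z)=\tfrac2\pi\arccos(\cos^2\psi)\ge2\psi/\pi.$$

**Step 2: Increments.** The squared increment of $X^{\xi_U}$ at overlap $q$ is $\rho_U(q)=2(\xi_U(1)-\xi_U(q))$. Put $s=\sqrt{(1-q)/2}$. Then $\rho_U=\mathbb E(h(z)-h(z'))^2$, where $z,z'$ are projections of a planar Gaussian at angle $\alpha=2\arcsin(s\sin\psi)$.

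Expanding the square gives $\rho_U=8P(z>t_+,\ z'\le t_-)$. Conditionally, this event is null if $\Delta=\infty$. Otherwise it lies in an arc of length $(\alpha-\Delta)_+$. Thus
$$\rho_U\le\tfrac4\pi\,\mathbb E(\alpha-\Delta)_+\le4s.\tag{15}$$

The map $\phi\mapsto\arcsin(s\sin\phi)$ is concave on $[0,\pi/2]$, and $\phi\le\psi$. Therefore
$$\rho_{H_\phi}=\frac8\pi\arcsin(s\sin\phi)\ge\frac{4\alpha\phi}{\pi\psi}.\tag{16}$$

**Step 3: Comparison.** Let $a=\alpha/(2\psi)$. Then $2s/\pi\le a\le s$, so $a(1-a)\ge(1-q^2)/(4\pi)$. For $a\in[0,1]$ and $\tau\ge0$,
$$a(1-\tau)_+-(a-\tau)_+\ge a(1-a)\,\tau(1-\tau)_+.$$
Subtracting (15) from (16) now gives
$$\rho_{H_\phi}-\rho_U\ge\frac{8\psi}\pi\,a(1-a)\,\mathbb E[\tau(1-\tau)_+]\ge2\eta(1-q^2).$$
The Sudakov–Fernique inequality and (11) yield $\mathcal E(H_\phi)\ge\mathcal E(\xi_U+\eta q^2)$. Apply (12). ∎

The identity in (16) gives $\frac{8\phi}{\pi^2}(1-q)\le\rho_{H_\phi}\le\frac8\pi\phi s$. Compare with a linear process for a lower bound, and use Dudley's inequality for an upper bound. Combined with Lemma E.1, this yields
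$$\tfrac2\pi\sqrt\phi\le\mathcal E(H_\phi)\le C\sqrt\phi,\qquad\mathcal E(U)\le C\sqrt{Q(U)}\quad\text{for all }U\in\mathcal P.\tag{17}$$

### E.2 Proof of Part (a): Collapse

By Corollary 4.3 and Appendix C, there is $\lambda_0=\lambda_0(A)\le1/100$ such that FC collapses whenever $\lambda\le\lambda_0$. Suppose now that $\lambda>\lambda_0$.

**Step 1: Localization.** Evaluating at $H_{\lambda_0/\lambda}$ and using (17) gives
$$\max\Psi_\infty\ge\kappa_1:=\tfrac2\pi(\sqrt{\lambda_0}-\lambda_0)>0.$$
If $\Psi_\infty(U)\ge\kappa_1/2$, then (17) gives
$$c\le\lambda Q(U)\le C.\tag{18}$$
Reflect such a profile, if necessary, so that $\psi\le\pi/2$. Since $\mathcal E(U)\le C\sqrt\phi$, Lemma E.1 also gives $c\le\lambda\phi\le\lambda\psi\le C$.

**Step 2: A strict gap.** Suppose this profile is soft, with slope $r\le R_0\lambda$. Then $r>0$, because $\phi>0$. On $\{\Delta<\infty\}$ we have $|t-t'|\le R\Delta$, so
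$$P(\tau\le\varepsilon)\le Cr\psi\varepsilon\le CR_0\varepsilon.$$
On the other hand, $\mathbb E(1-\tau)_+=\phi/\psi\ge c$. Taking $\varepsilon$ to be a small multiple of $1/R_0$ gives $\eta\ge c/(R_0\lambda)$. As $\mathcal E(H_\phi)\le C/\sqrt\lambda$, Lemma E.1 yields
$$\Psi_\infty(H_\phi)-\Psi_\infty(U)\ge\frac{\sqrt\lambda\,\eta}{4\,\mathcal E(H_\phi)}\ge\frac c{R_0}.$$
Hence there is $\kappa_2=\kappa_2(A)>0$ such that every soft profile with $r\le R_0\lambda$ satisfies $\Psi_\infty\le\max\Psi_\infty-\kappa_2$.

**Step 3: Finite $\beta$.** Uniformly on $\mathcal P$,
$$|\Psi-\Psi_\infty|\le2\lambda\|U^*-U_\infty\|_1\le C\mathcal I.$$
For small $\mathcal I$, the gap from Step 2 survives. Lemma D.2 then gives collapse.

**Step 4: The size of the error.** By Lemma D.1, the profiles along a minimizing sequence eventually have $\Psi\ge\max\Psi-o_P(1)$. If $\lambda>\lambda_0$, they therefore satisfy (18). If $\lambda\le\lambda_0$, then $\Psi(H_{\pi/2})\ge\sqrt\lambda/2$, so (17) gives $Q\ge c$. In both cases $Q\asymp1/(1+\lambda)$.

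The predictions become hard along the sequence. They thus disagree with the Bayes classifier with probability $Q/4+o(1)$. The test error is at least half of this probability, and at most this probability plus $\bar\delta+o(1)$. Since $\bar\delta\le C/(1+\lambda)$ here, the test error has order $1/(1+\lambda)$. By (2), so does the ECE. ∎

### E.3 Proof of Part (b): Recovery

Put $\rho=\|U^*-U_\infty\|$. Then $\rho^2\asymp\bar\delta$ and $\lambda\rho^2\asymp\mathcal I$.

Let $U$ maximize $\Psi$, and write $a=\|U-U^*\|$. Since $\Psi(U)\ge\Psi(U^*)=0$, (17) gives $\lambda a^2\le C\sqrt\lambda\,(a+\rho)$. For $\mathcal I\ge1$, it follows that
$$a^2\le C\Big(\frac1\lambda+\frac\rho{\sqrt\lambda}\Big)\le\frac{C\rho^2}{\sqrt{\mathcal I}}.$$

Every hard profile is at distance at least $\rho$ from $U^*$, because $U_\infty$ is a pointwise nearest sign to $U^*$. For large $\mathcal I$, no maximizer is therefore hard, and Theorem 4.4(b) gives a minimizer.

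By Lemma D.1 and compactness, the profiles of all minimizers approach the set of maximizers of $\Psi$. The bound on $a^2$ thus transfers to $\hat u$, after enlarging $C$. ∎
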